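\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\F}{\mathcal{F}_{\mu,L}}
\newcommand{\Mem}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{What FedAQ Remembers: The Memory Capacity of Federated Learning with Adaptive Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) on a strongly convex loss forgets its initial model at a geometric rate. We ask how much of the initial model survives when the messages are quantized as in FedAQ, which rounds stochastically and adapts the bit-length to the range of each message. We call the number of bits per weight that can remain readable, for a number of rounds exponential in the model size, the memory capacity. For losses of condition number $\kappa$ and an exact or sufficiently fine uplink, we prove that it equals $\frac12\log_2(\kappa/\ln\kappa)+O(1)$. It is $\Theta(\log\kappa)$ under the uplink resolution that FedAQ prescribes. For every $\kappa>1$, a single strongly convex loss can also make FedAQ iterate an arbitrary map on exponentially many states. With an exact uplink, the downlink bit-length can then follow any prescribed bounded schedule of at least two bits. These effects are invisible to analyses based on unbiasedness and variance: with an exact uplink and a subtractively dithered downlink, the capacity is zero.
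\end{abstract}

\section{Introduction}
\subsection{Background}
FedAQ, proposed by Qu, Song and Tsui \cite{fedaq}, quantizes both links of an FL system. The server keeps a full-precision model, broadcasts a stochastically rounded copy, and adds the rounded client updates to the model it kept. Each bit-length is the logarithm of the range of the message divided by a fixed resolution. The downlink therefore keeps a nearly constant bin width throughout training.

In the convergence bound of \cite{fedaq}, the term containing the initial model decays like $1/K$ after $K$ rounds. It is natural to read this as saying that the initialization is forgotten. For unquantized training on a strongly convex loss that reading is correct, since every round is a contraction. Such forgetting matters when the initial model is contaminated or was trained on data that must be deleted. However, a bound on gradient norms only confines the model to a region. It does not say whether the position inside that region still reveals the starting point. This paper determines how many bits it can reveal.

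\subsection{Related Works}
\textit{Compressed models:} Convergence with a compressed model or downlink was studied in \cite{khaled,zheng,mcm,fedaq}. A one-dimensional example in \cite{docofl} shows that unbiased weight compression can bias the limit. For training with quantized weights, error bounds were given in \cite{li}, and \cite{eamaz} examines when the deployed weights come to rest. These works concern the optimization error rather than the information kept about the initialization.

\textit{Stability and forgetting:} Contraction of gradient steps underlies algorithmic stability \cite{hardt}, privacy amplification by iteration \cite{feldman}, and unlearning by continued descent followed by Gaussian noise \cite{neel}. Closest to our mechanism, Shin and Park \cite{shin} showed that stochastic rounding can expand distances in high dimension. They derived stability and generalization bounds for fixed-point gradient methods on neighboring datasets. We use the same expansion, but for one fixed strongly convex loss and a full-precision server model.

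\textit{Storage and computation:} Keeping a message in a noisy medium by repeated error correction goes back to M.~G.~Taylor \cite{mtaylor}, and our construction borrows that idea. Online gradient descent can encode polynomial-space computations through its sequence of examples \cite{crw}. Our loss is the same in every round. We are not aware of earlier bounds on the capacity studied here.

\subsection{Contributions and Organization}
\begin{itemize}
\item Memory capacity: We prove a converse (Theorem 1) and give a construction (Theorem 2). For a fine uplink they agree up to an additive constant, including the term $-\frac12\log_2\ln\kappa$.
\item Arbitrary dynamics: For every $\kappa>1$, FedAQ can iterate any map on $e^{\Omega(d)}$ states (Theorem 3). Its downlink bit-length need not follow any trend (Theorem 4).
\item Source of the memory: With an exact uplink, quadratic losses keep at most half a bit per weight, and subtractive dithering removes the memory for all losses (Proposition 1).
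\end{itemize}
The results include local steps, the min--max grids and the integer bit-length rule. They are worst-case results for exact gradients. Under the uplink resolution of \cite{fedaq} we determine the order of the capacity but not its leading constant.

Section II defines the model. Section III states the main theorems and designs the losses. Section IV treats special cases, and Section V concludes. The main proofs are in the Appendix.

\textbf{Notations.} The norm $\|\cdot\|$ is Euclidean and $[N]=\{1,\dots,N\}$. Mutual information $I$ and differential entropy $h$ are measured in bits. The vector $\xi\sim N(0,I_d)$ is independent of everything else.

\section{System Model}
\subsection{Quantization Model}
For $v\in\R^d$ let $R(v)=\max_jv_j-\min_jv_j$. At resolution $\delta>0$ the bit-length is
\begin{align}
b=\max\{1,\lceil\log_2(R(v)/\delta)\rceil\}. \label{bits}
\end{align}
This is the rule of \cite{fedaq}, with at least one bit sent. The interval $[\min_jv_j,\max_jv_j]$ is cut into $2^b-1$ equal bins. Each coordinate is rounded, independently and without bias, to an endpoint of its bin. Constant vectors are sent exactly.

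The bin width is at most $2\delta$. Hence, given $v$, the coordinate errors are independent and centered, have magnitude at most $2\delta$, and have variance at most $\delta^2$.

\subsection{FL with Joint Uplink and Downlink Quantization}
The uplink quantizer $Q_1$ has resolution $\alpha$ and the downlink quantizer $Q_2$ has resolution $\beta$. We write $\alpha=0$ for an exact uplink. The choice derived in \cite{fedaq} is $\alpha=\sqrt{2n}\,\beta$. With $n$ clients, $\tau$ local steps and learning rate $\eta$, round $m$ is
\begin{align}
v_0=Q_2(w_m),\qquad v_{t+1}=v_t-\eta\nabla f(v_t),\qquad
w_{m+1}=w_m+\frac1n\sum_{i=1}^nQ_1^{i}(v_\tau-v_0), \label{fedaq}
\end{align}
where $0\le t<\tau$ and each quantizer call uses fresh randomness. All clients have the same loss and exact gradients, so heterogeneity plays no part in the effects below.

\textbf{Assumption 1} \textit{(Loss)} The function $f$ belongs to the class $\F$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient. Its minimizer is $w^*$, and $\kappa=L/\mu>1$.

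\textbf{Assumption 2} \textit{(Learning rate)} $0<\eta L\le1/2$.

\subsection{Memory Capacity}
Let $w_0$ be random. A real number can hide unlimited information in its low-order digits, so we read the model at the resolution of the downlink:
\begin{align*}
I_m=I(w_0;\,w_m+\beta\xi).
\end{align*}
\textbf{Definition 1.} Fix $\kappa,\eta L,\tau,n$ and $\alpha/\beta$. A rate $\mathcal R$ is \emph{achievable} if there is $c>0$ with the following property. For all large $d$, there are $f\in\F$ on $\R^d$ and a random $w_0$ with $\E\|w_0-w^*\|^2\le d^2\beta^2$ such that
\begin{align*}
I_m\ge\mathcal Rd\qquad\text{for all }0\le m\le e^{cd}.
\end{align*}
The \emph{memory capacity} $\Mem(\kappa)$ is the supremum of the achievable rates.

The loss is fixed before $w_0$ is drawn. The moment condition excludes runs that remember their start merely because they begin extremely far away.

\section{Theoretical Analysis and Design}
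\subsection{Upper Bound}
\noindent\textbf{Theorem 1.} \textit{(Converse) There is a constant $C$, depending only on $\eta L$ and $\tau$, such that for every $f\in\F$, every $\alpha\ge0$, every square-integrable $w_0$ and all $d,K\ge1$,}
\begin{align}
\frac1K\sum_{m=0}^{K-1}I_m\le\frac d2\log_2\left[C\kappa\left(\frac1{\ln\kappa}+\frac{\alpha^2}{n\beta^2}+\frac{\E\|w_0-w^*\|^2}{Kd\beta^2}\right)\right]. \label{converse}
\end{align}
\textit{Proof.} See the Appendix.

The three terms come from the downlink, the uplink and the transient. The factor $1/\ln\kappa$ reflects a trade-off. Suppose the average curvature seen by the model is $TL$. Downlink noise can then sustain a squared distance of order $\kappa T\beta^2$ per weight. But curvature also confines the model, which costs a factor $\kappa^{-T}$ in entropy power. The product $\kappa^{1-T}T$ is largest at $T=1/\ln\kappa$.

\subsection{Lower Bound and Capacity}
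\noindent\textbf{Theorem 2.} \textit{(Achievability) There are $\kappa_0$ and $C$, depending only on $\eta L,\tau,n$, such that for $\kappa\ge\kappa_0$ and $0\le\alpha\le\sqrt{2n}\,\beta$,}
\begin{align}
\Mem(\kappa)\ge\log_2r-\frac12\log_2\Big(1+\frac{\alpha r}{\beta}\Big)-C,\qquad r=\sqrt{\frac{\kappa}{\ln\kappa}}. \label{achieve}
\end{align}
\textit{The rate is attained by encoding a uniform message in $w_0$. For some $c>0$ independent of $d$, with probability at least $1-e^{-cd}$, the message can be decoded from each single broadcast $Q_2(w_m)$, $m\le e^{cd}$.}

\textit{Proof.} See the Appendix.

Take $K=\lfloor e^{cd}\rfloor$ in (\ref{converse}) and let $d\to\infty$. Since $r^{-2}\le1/\ln\kappa$, we obtain the main result.

\noindent\textbf{Corollary 1.} \textit{Fix $\eta L,\tau,n$ and let $\kappa\to\infty$. If $0\le\alpha\le\beta/r$, then}
\begin{align*}
\Mem(\kappa)=\tfrac12\log_2\kappa-\tfrac12\log_2\ln\kappa+O(1).
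\end{align*}
\textit{If $\alpha=\sqrt{2n}\,\beta$, then $\frac14\log_2(\kappa/\ln\kappa)-O(1)\le\Mem(\kappa)\le\frac12\log_2\kappa+O(1)$.}

Part of the construction works for condition numbers arbitrarily close to one.

\noindent\textbf{Theorem 3.} \textit{(Arbitrary dynamics) Let $\kappa>1$ and $0\le\alpha\le\sqrt{2n}\,\beta$. There is $c>0$ such that, for all large $d$ and $N=\lfloor e^{cd}\rfloor$, there are initial models indexed by $[N]$ and a decoder with the following property. For every map $\Pi_0:[N]\to[N]$ there is $f\in\F$ such that, from each initial model $s$, with probability at least $1-e^{-cd}$, the broadcast $Q_2(w_m)$ decodes to $\Pi_0^m(s)$ for all $m\le e^{cd}$.}

\textit{Proof.} See the Appendix.

\subsection{Design of the Loss}
By rescaling, we take $\beta=L=1$ here and in the Appendix. Put
\begin{align*}
\Lambda=1-\mu,\qquad B=2+\sqrt{2n},\qquad \LL=\Z+\tfrac12.
\end{align*}
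We construct $f(v)=\frac\mu2\|v\|^2+F(v)$ with $F$ convex and $\Lambda$-smooth. We prescribe $F$ only at points that the clients are likely to visit. A \emph{record} $(v,g,\phi)$ requires $\nabla F(v)=g$ and $F(v)=\phi$. The \emph{slack} of an ordered pair of records is
\begin{align}
G=\phi-\phi'-\ip{g'}{v-v'}-\frac{\|g-g'\|^2}{2\Lambda}. \label{slack}
\end{align}
We use the interpolation theorem of A.~B.~Taylor, Hendrickx and Glineur \cite[Corollary 1]{thg}: a finite family of records is realized by a convex $\Lambda$-smooth function on $\R^d$ if and only if every slack is nonnegative.

A \emph{program} is a finite state set $\mathcal S$ with a successor map $\Pi$. Each record has a label $(s,t)$, consisting of a state and a local step $0\le t<\tau$. The coordinates form three parts: a controller, a store and a few anchors. A full record concatenates any records of the parts that have the same label, and adds their values. Its slack is thus the sum of the slacks of its parts. The store is omitted for Theorems 3 and 4.

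\textit{1) Controller.} This block of $p$ coordinates holds the state. Choose $\lambda\in[\Lambda/8,\Lambda/4]$ so that $q=1-\eta(\mu+\lambda)$ is transcendental. For $\kappa\ge20$ we take $\mu+\lambda$ to be a fixed number in $[0.19,0.21]$, so that $q$ does not depend on $\kappa$.

If $|\mathcal S|\le e^{p/8}$, greedy selection and Hoeffding's inequality give vectors $u_s\in\{\pm1\}^p$ with $\ip{u_s}{u_{s'}}\le p/2$ for $s\ne s'$. For a small $\varepsilon>0$ with $4\varepsilon\le\min\{q^\tau,1-q^\tau\}$, define
\begin{align*}
\mathcal Y_s&=\{y\in\LL^p:\ \|y\|_\infty\le B,\ |\ip{y-\varepsilon u_s}{u_{s'}}|\le\varepsilon p/8\ \text{ for all }s'\in\mathcal S\},\\
z_s&=\frac{\varepsilon(q^\tau u_s-u_{\Pi s})}{\eta q^{\tau-1}}.
\end{align*}
Each $y\in\mathcal Y_s$ generates records with labels $(s,t)$, values $\frac\lambda2\|v_t\|^2$, and
\begin{align*}
v_0=y,\quad g_0=\lambda y+z_s;\qquad v_t=q^ty-\eta q^{t-1}z_s,\quad g_t=\lambda v_t\quad(1\le t<\tau).
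\end{align*}
These points obey the local step $v_{t+1}=v_t-\eta(\mu v_t+g_t)$, which ends at
\begin{align}
v_\tau=\varepsilon u_{\Pi s}+q^\tau(y-\varepsilon u_s). \label{ctrl}
\end{align}
Different states have means at distance $O(\varepsilon\sqrt p)$, but their roundings lie at distance $\Omega(\sqrt{\varepsilon p})$. This gap will leave room for an arbitrary $\Pi$.

\textit{2) Store.} This part has $k$ data blocks $S_1,\dots,S_k$ and one refresh block $E$, each of size $p$. The data blocks have low curvature and decay slowly. The block $E$ restores them in turn, spending $J$ rounds on each. For a small constant $\nu>0$, let
\begin{align*}
k=\lceil\ln\kappa\rceil,\quad\gamma=\sqrt{k\tau\mu/\nu},\quad J=2\lceil1/(\eta\nu)\rceil,\quad\theta=(1-\eta\mu)^{\tau-1},\quad\Theta=(1-\eta\mu)^\tau.
\end{align*}
We require $41B\eta\nu\le1$, $\nu\le1/3$, and $\kappa$ so large that $\gamma\le1/10$ and $\theta\ge9/10$. The program cycles lexicographically through the states $(\ell,i)$, with $\ell\in[k]$ and $0\le i<J$. In state $(\ell,i)$ we call $S_\ell$ the active block.

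Set $V=246B\tau\alpha/\gamma$ and $D=\sqrt{3+V}$. Let $\mathcal A$ be a maximal $4D\sqrt p$-separated subset of $\{a\in\R^p:\|a\|_\infty\le1/(200\gamma)\}$. The balls of radius $4D\sqrt p$ around its points cover this cube, and each has volume at most $(4D\sqrt{2\pi e})^p$. Hence
\begin{align}
|\mathcal A|\ge(1800\gamma D)^{-p}. \label{code}
\end{align}
A message is a tuple $(a_1,\dots,a_k)\in\mathcal A^k$.

We next define its periodic orbit. Let $\psi_i=\frac2J\min\{i,J-i\}$ for $0\le i\le J$. Let $\chi_0=1$ and
\begin{align}
\chi_{i+1}=\begin{cases}(\Theta-\theta\eta\nu\gamma^2)\chi_i+\theta\eta\nu\gamma^2\omega\psi_i,&0\le i<J,\\ \Theta\chi_i,&J\le i<kJ,\end{cases} \label{chi}
\end{align}
where $\omega$ is chosen so that $\chi_{kJ}=1$. For $0\le i<J$ put
\begin{align}
\rho_i=\frac{\omega(\Theta\psi_i-\psi_{i+1})}{\theta\eta\nu}-2\omega\psi_i+\chi_i. \label{rho}
\end{align}
In state $(\ell,i)$ the orbit has $E=\omega\gamma\psi_ia_\ell$ and $S_{\ell'}=\chi_{i'}a_{\ell'}$, where $i'=(i+(\ell-\ell')J)\bmod kJ$.

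The records use the quadratic
\begin{align*}
\varphi_\ell(E,S_1,\dots,S_k)=\frac\nu2\big(\|E\|^2+\|E-\gamma S_\ell\|^2\big).
\end{align*}
Consider any $y=(y_E,y_1,\dots,y_k)\in\LL^{(k+1)p}$ with $\|y_E\|_\infty\le9B$, with $\gamma\|y_{\ell'}\|_\infty\le13B$ for all $\ell'$, and with $\|y_\ell-a\|\le D\sqrt p$ for some, necessarily unique, $a\in\mathcal A$. In state $(\ell,i)$ it generates the records
\begin{align*}
&v_0=y,&&g_0=\nabla\varphi_\ell(y)+(\nu\gamma\rho_ia,0,\dots,0),&&\phi_0=\varphi_\ell(y),\\
&v_t=(1-\eta\mu)^{t-1}\big((1-\eta\mu)y-\eta g_0\big),&&g_t=0,&&\phi_t=0\quad(1\le t<\tau).
\end{align*}
For $a=a_\ell$, the resulting map $y\mapsto v_\tau=\Theta y-\theta\eta g_0$ is affine, with linear part
\begin{align}
M=\Theta I-\theta\eta\nabla^2\varphi_\ell. \label{M}
\end{align}
By (\ref{chi}) and (\ref{rho}), it sends each point of the orbit to the next one.

\textit{3) Anchors.} The remaining coordinates pin the two min--max grids. In state $s$ they equal a vector $A(s)$ with entries in $\LL$. Their number and size are bounded independently of $p$. Their records have value zero and
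\begin{align*}
v_0=A(s),\quad g_0=\frac{A(s)-A(\Pi s)}\eta-\mu v_0;\qquad v_t=A(\Pi s),\quad g_t=-\mu v_t\quad(1\le t<\tau).
\end{align*}
Thus local training moves them exactly to $A(\Pi s)$.

Two anchors stay at $\pm(2^{b_2}-1)/2$, with $b_2\ge2$. Whenever they are the extreme weights, (\ref{bits}) gives $b_2$ bits and $Q_2$ is stochastic rounding to $\LL$.

If $\alpha>0$, two more anchors pin the uplink. Pick a fraction $\alpha'=N_1/N_2\in(2\alpha/3,\alpha]$ with $N_2$ odd. Pick a large $b_1\ge2$ for which $N_3=(2^{b_1}-1)/N_2$ is an integer, and let $U_1=N_1\lfloor N_3/2\rfloor$ and $U_2=N_1\lceil N_3/2\rceil$. We take $b_1$ so large that $U_1\ge B$. Both $U_1$ and $U_2$ lie in $\Z\cap\alpha'\Z$, and their sum is $(2^{b_1}-1)\alpha'$.

These two anchors alternate between $(\frac12,\frac12)$ and $(\frac12+U_1,\frac12-U_2)$. The state must therefore include the parity of the round, which holds for the store because $J$ is even. Whenever all other updates have magnitude at most $B$, (\ref{bits}) gives $b_1$ bits and $Q_1$ is stochastic rounding to $\alpha'\Z$. Any further anchors stay at $\frac12$.

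\section{Special Cases Analysis}
In this section the uplink is exact.

\subsection{Downlink-only Quantization}
The experiments in \cite{fedaq} show a downlink bit-length that rises during training. No such trend follows from smoothness and strong convexity, even long after unquantized training would have converged.

\noindent\textbf{Theorem 4.} \textit{Let $\alpha=0$, $\kappa>1$ and $b_{\max}\ge2$. There is $c>0$ such that the following holds for all large $d$. For every $K\le e^{cd}$ and every sequence $b(0),\dots,b(K)$ in $\{2,\dots,b_{\max}\}$, there are $f\in\F$ and $w_0$ such that, with probability at least $1-e^{-cd}$, the downlink uses exactly $b(m)$ bits per weight in every round $m\le K$.}

\textit{Proof.} See the Appendix.

\subsection{Quadratic Losses and Dithered Downlinks}
Subtractive dithering delivers $\beta\lfloor w/\beta+U+\frac12\rfloor-\beta U$, where $U$ is uniform on $[-\frac12,\frac12]^d$ and is shared with the clients. Its error is uniform on $[-\beta/2,\beta/2]^d$ and independent of the input \cite{gray}.

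\noindent\textbf{Proposition 1.} \textit{Let $\alpha=0$ and $P_m=(1-\eta\mu)^{2\tau m}\E\|w_0-w^*\|^2/\beta^2$.}
\begin{itemize}
\item[(a)] \textit{If $f\in\F$ is quadratic, then $I_m\le\frac d2\log_2(2+P_m/d)$.}
\item[(b)] \textit{If $Q_2$ is replaced by subtractive dithering, then $I_m\le P_m/(2\ln2)$ for every $f\in\F$.}
\end{itemize}
\textit{Proof.} Let $e_m$ be the downlink error.

(a) With $M=(I-\eta\nabla^2f)^\tau$ we have $w_{m+1}-w^*=M(w_m-w^*)-(I-M)e_m$. Since $M^2+(I-M)^2\preceq I$, the second-moment matrix of $w_m-w^*$ satisfies $\Sigma_m\preceq\beta^2I+M^m\Sigma_0M^m$. The Gaussian maximum entropy bound gives the claim.

(b) The sequence of errors is independent of $w_0$. Given this sequence, $w_m=\Psi(w_0)$ for a map $\Psi$ with Lipschitz constant $(1-\eta\mu)^{\tau m}$. Hence $I_m$ is at most the expected divergence between $N(\Psi(w_0),\beta^2I)$ and $N(\Psi(w^*),\beta^2I)$, which is at most $P_m/(2\ln2)$ bits. \hfill$\blacksquare$

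The dithered quantizer is unbiased, with variance $\beta^2/12$ per weight. Thus unbiasedness and a variance bound cannot decide whether training forgets.

\section{Conclusion}
Stochastic rounding on the downlink allows a strongly convex loss to act as a self-refreshing memory. With a fine uplink, its capacity is $\frac12\log_2(\kappa/\ln\kappa)+O(1)$ bits per weight. Guarantees of forgetting that rest on contraction therefore do not transfer to FedAQ, although subtractive dithering restores them when the uplink is exact. Our losses are specially constructed, and we have not optimized the constants or the required dimension. The leading coefficient of $\log_2\kappa$ at $\alpha=\sqrt{2n}\,\beta$, which we place between $1/4$ and $1/2$, remains open.

\section*{Appendix}
Recall that $\beta=L=1$. We state five lemmas, derive the theorems from them, and then prove the lemmas.

The converse uses only the error properties listed in Section II-A. For Lemmas 1 and 2 and Theorem 1 we may therefore assume $w^*=0$ and $f(w^*)=0$. Put $\sigma=3(2\tau+1)$.

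\noindent\textbf{Lemma 1.} For every $m$,
\begin{align*}
\E\|w_{m+1}\|^2\le\E\|w_m\|^2+\eta\E f(w_m+\sigma\xi)-2\eta\E f(w_m)+d\alpha^2/n.
\end{align*}
\noindent\textbf{Lemma 2.} Let $W$ have a density, finite entropy and finite second moment. With $T=\frac1d\E\operatorname{tr}\nabla^2f(W)$,
\begin{align*}
h(W)\le\frac d2\log_2\Big(16\pi e\,\kappa^{1-T}\,\frac{\E f(W)}d\Big).
\end{align*}

\textit{Proof of Theorem 1.} Let $X$ be the iterate at an independent uniform time in $\{0,\dots,K-1\}$. Put $W=X+\sigma\xi$ and $\Xi=\alpha^2/n+\E\|w_0\|^2/(Kd)$. Summing Lemma 1 gives
\begin{align*}
2\E f(X)\le\E f(W)+d\,\Xi/\eta.
\end{align*}
Convexity and Gaussian integration by parts give
\begin{align*}
\E f(W)-\E f(X)\le\E\ip{\nabla f(W)}{\sigma\xi}=\sigma^2dT.
\end{align*}
Together these yield $\E f(W)/d\le2\sigma^2T+\Xi/\eta$.

By data processing, $I_m\le h(w_m+\xi)-h(\xi)\le h(w_m+\sigma\xi)-h(\xi)$. Concavity of entropy and Lemma 2 now imply
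\begin{align*}
\frac1K\sum_{m<K}I_m\le h(W)-h(\xi)\le\frac d2\log_2\big(8\kappa^{1-T}(2\sigma^2T+\Xi/\eta)\big).
\end{align*}
Since $T\kappa^{-T}\le1/(e\ln\kappa)$ and $\kappa^{-T}\le1$, this proves (\ref{converse}) with $C=8\max\{\sigma^2,1/\eta\}$. \hfill$\blacksquare$

The next lemmas concern the design in Section III-C.

\noindent\textbf{Lemma 3.} One can choose $\varepsilon,c_0>0$ so that every controller slack is nonnegative for equal labels and at least $c_0p$ for different labels. The choice depends only on $\eta,\tau,n,\kappa$, and is independent of $\kappa$ for $\kappa\ge20$.

\noindent\textbf{Lemma 4.} The number $\omega$ exists and lies in $[0,5]$. Moreover, $|\chi_i-1|\le12\gamma^2$ and $|\rho_i|\le25$. If $\nu\le10^{-5}$, every store slack is nonnegative for equal labels and at least $-C_0B^2\nu p$ for different labels, where $C_0$ is absolute.

Fix an initial state and, if the store is present, a message. Let $s_m$ be the state in round $m$. Let $x_m$ consist of $\varepsilon u_{s_m}$, the orbit point of the store, and $A(s_m)$. Let $M_m$ act as $q^\tau I$ on the controller, as (\ref{M}) on the store, and as zero on the anchors.

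The \emph{ideal process} starts at $w_0=x_0$. In round $m$ it rounds $w_m$ stochastically to $y_m\in\LL^d$ and forms
\begin{align}
\Delta_m=x_{m+1}+M_m(y_m-x_m)-y_m. \label{ideal}
\end{align}
It then adds to $w_m$ the average of $n$ independent stochastic roundings of $\Delta_m$ to $\alpha'\Z^d$. If $\alpha=0$, it adds $\Delta_m$. Its anchors always equal $A(s_m)$.

\noindent\textbf{Lemma 5.} The ideal process has the following properties in every round.
\begin{itemize}
\item[(a)] Controller weights have magnitude at most $1+\alpha$, refresh weights at most $8B$, and data weights at most $12B/\gamma$. All their updates have magnitude at most $B$.
\item[(b)] $\E w_m=\E y_m=x_m$. Within any one block, the $p$ coordinates evolve independently. Each data weight has variance at most $\frac14+V$.
\end{itemize}

\textit{Proof of Theorems 2--4.} We first show that the loss exists. Fix $\varepsilon$ and $c_0$ by Lemma 3. If the store is present, take $\nu$ small enough for Lemma 4 and for $C_0B^2\nu\le c_0/2$, and then take $\kappa_0\ge20$ large. Both choices depend only on $\eta,\tau,n$. Choose $b_2$ so that the two downlink anchors exceed, in magnitude, the other anchors and the bounds on the weights in Lemma 5(a).

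Anchor slacks vanish for equal labels and are bounded independently of $p$ otherwise. By Lemmas 3 and 4, all full slacks are therefore nonnegative for large $p$. The family of records is finite, so the interpolation theorem gives $f\in\F$. This $f$ depends on neither the message nor the initial state.

We next compare FedAQ with the ideal process. Call round $m$ \emph{good} if the controller part of $y_m$ lies in $\mathcal Y_{s_m}$ and every data block of $y_m$ is within $D\sqrt p$ of its codeword. By Lemma 5 and Hoeffding's inequality, the first condition fails with probability at most
\begin{align*}
2|\mathcal S|\exp\big(-\varepsilon^2p/(128B^2)\big).
\end{align*}
By Lemma 4, each data coordinate of $x_m$ is within $\frac12$ of its codeword coordinate. The corresponding coordinate of $y_m$ thus has mean squared error at most $1+V=D^2-2$. These squared errors are independent within a block and bounded uniformly in $m$ and $p$. So the second condition fails with probability at most $ke^{-c'p}$, for some $c'>0$ independent of $m$ and $p$.

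In each application below, $d/p$ is bounded. Hence, for a small $c>0$ and $|\mathcal S|\le2e^{cd}$, all rounds $m\le e^{cd}$ are good with probability at least $1-e^{-cd}$.

Suppose FedAQ and the ideal process agree at the start of a round. By Lemma 5(a), $Q_2$ rounds to $\LL$, so we can give them the same broadcast. If the round is good, this broadcast is a record point. Local training then follows the records and produces (\ref{ideal}). By Lemma 5(a) again, $Q_1$ rounds to $\alpha'\Z$ when $\alpha>0$. By induction, the two processes can be coupled to agree until the first round that is not good.

\emph{Theorem 3.} Use $p=d-4$, $\mathcal S=[N]\times\{0,1\}$ and $\Pi(s,o)=(\Pi_0s,1-o)$, starting from $o=0$. For $y\in\mathcal Y_s$ and $s'\ne s$,
\begin{align}
\ip y{u_s}\ge7\varepsilon p/8,\qquad\ip y{u_{s'}}\le5\varepsilon p/8. \label{corr}
\end{align}
So the largest correlation identifies the state in every good round. Neither this decoder nor the initial models depend on $\Pi_0$.

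\emph{Theorem 4.} Use $p=d-2$, $\mathcal S=\{0,\dots,K\}$ and $\Pi m=\min\{m+1,K\}$. Place the two downlink anchors at $\pm(2^{b(m)}-1)/2$ in state $m$. They are bounded independently of $p$. They are also the extreme weights, since the controller weights lie in $[-1,1]$. The argument above applies unchanged, and (\ref{bits}) returns $b(m)$.

\emph{Theorem 2.} Use $p=\lfloor(d-4)/(k+2)\rfloor$ and a uniform message. In good rounds, nearest-codeword decoding of each block of the broadcast is correct. In the ideal process, each data coordinate of $w_m+\xi$ has mean squared error at most $\frac32+V<D^2$ and a bounded fourth moment. By Chebyshev's inequality and the coupling, the same decoder recovers the message from $w_m+\xi$ with error probability $o(1)$, uniformly in $m\le e^{cd}$.

Fano's inequality gives $I_m\ge(1-o(1))k\log_2|\mathcal A|-1$. By (\ref{code}), every rate below
\begin{align*}
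\frac k{k+2}\log_2\frac1{1800\gamma D}
\end{align*}
is attained. Here $1/\gamma$ is of order $r$, $D^2=O(1+\alpha r)$, and $k^{-1}\log_2(1/\gamma)=O(1)$. This gives (\ref{achieve}).

Finally, a good broadcast $y_0$ satisfies $\|y_0-w_0\|\le\sqrt d$ and $\|\nabla f(y_0)\|=O(\sqrt d)$. Strong convexity gives $\|w_0-w^*\|^2=O(d)$ for fixed $\kappa$, as Definition 1 requires. \hfill$\blacksquare$

\subsection{Proof of Lemma 1}
Write $w=w_m$, $v_0=w+e$ and $g_t=\nabla f(v_t)$. Then
\begin{align}
\|v_{t+1}-e\|^2-\|v_t-e\|^2=-2\eta\ip{g_t}{v_t}+2\eta\ip{g_t}e+\eta^2\|g_t\|^2. \label{step}
\end{align}
Smoothness and convexity give $\ip{g_t}{v_t}\ge f(v_t)+\frac12\|g_t\|^2$. Put $z=w+(2\tau+1)e$. Convexity and $f\ge0$ give $\ip{g_t}{z-v_t}\le f(z)$, that is,
\begin{align*}
2\tau\ip{g_t}e\le f(z)+\ip{g_t}{v_t-v_0}.
\end{align*}
Expanding $\|v_\tau-v_0\|^2$ shows that
\begin{align*}
2\eta\sum_{t<\tau}\ip{g_t}{v_t-v_0}=\eta^2\sum_{t<\tau}\|g_t\|^2-\|v_\tau-v_0\|^2.
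\end{align*}
Sum (\ref{step}) over $t$. The coefficient of $\sum_t\|g_t\|^2$ is $-\eta+\eta^2+\eta^2/(2\tau)\le0$. Therefore
\begin{align*}
\|w+v_\tau-v_0\|^2\le\|w\|^2+\eta f(z)-2\eta f(v_0).
\end{align*}

Now condition on $w$. Jensen's inequality gives $\E f(v_0)\ge f(w)$. The coordinates of $(2\tau+1)e$ are independent, centered and bounded by $2(2\tau+1)\le\sigma\sqrt{2/\pi}$. By convexity, replacing them one at a time by the variables $\sigma\sqrt{2/\pi}\operatorname{sign}\xi_j$ cannot decrease $\E f(z)$. These variables equal $\E[\sigma\xi_j\mid\operatorname{sign}\xi_j]$, so Jensen's inequality gives $\E f(z)\le\E f(w+\sigma\xi)$. The averaged uplink error is conditionally centered and adds at most $d\alpha^2/n$. \hfill$\blacksquare$

\subsection{Proof of Lemma 2}
We use a change of variables along a monotone map, as in optimal transport \cite{mccann}. The map $\Phi(v)=v+\sqrt\kappa\,\nabla f(v)$ is a bi-Lipschitz bijection. Almost everywhere, $\nabla^2f$ exists and has eigenvalues in $[0,1]$. For $x\in[0,1]$ we have $1+\sqrt\kappa\,x\ge(1+\sqrt\kappa)^x\ge\kappa^{x/2}$. Hence
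\begin{align*}
h(\Phi(W))=h(W)+\E\log_2\det\big(I+\sqrt\kappa\,\nabla^2f(W)\big)\ge h(W)+\frac{dT}2\log_2\kappa.
\end{align*}
Also $\|v\|^2\le2\kappa f(v)$ and $\|\nabla f(v)\|^2\le2f(v)$, so $\|\Phi(v)\|^2\le8\kappa f(v)$. The Gaussian maximum entropy bound gives $h(\Phi(W))\le\frac d2\log_2(16\pi e\kappa\,\E f(W)/d)$. Combining the two bounds proves the lemma. \hfill$\blacksquare$

\subsection{Proof of Lemma 3}
Take two controller records and put $x=v-v'$. Write $g=\lambda v+z$ and $g'=\lambda v'+z'$. Each of $z,z'$ is either zero or some $z_s$, so its entries are bounded by $C_1\varepsilon$, where $C_1=2/(\eta q^\tau)$. Since $\lambda\le\Lambda/4$,
\begin{align}
G=\frac\lambda2\|x\|^2-\ip{z'}x-\frac{\|\lambda x+z-z'\|^2}{2\Lambda}
\ge\frac\lambda4\|x\|^2-|\ip{z'}x|-\frac{\|z-z'\|^2}\Lambda. \label{G}
\end{align}

Suppose the labels are equal. For $t\ge1$ we have $z=z'=0$. For $t=0$ we have $z=z'$ and $x\in\Z^p$, so $|\ip{z'}x|\le C_1\varepsilon\|x\|_1\le C_1\varepsilon\|x\|^2$. In both cases $G\ge0$ once $C_1\varepsilon\le\lambda/4$.

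Suppose the labels $(s,t)$ and $(s',t')$ differ, and let $y,y'$ generate the records. If $t=t'$, then (\ref{corr}) and integrality give
\begin{align*}
\|y-y'\|^2\ge\|y-y'\|_1\ge\ip{y-y'}{u_s}\ge\varepsilon p/4.
\end{align*}
If $t\ne t'$, then $q^ty_j\ne q^{t'}y'_j$ for all $j$, because $q$ is transcendental and $y_j,y_j'$ are nonzero rationals. Only finitely many such differences are possible. Thus $\|q^ty-q^{t'}y'\|\ge\delta_0\sqrt p$ for some $\delta_0=\delta_0(q,\tau,B)>0$. In either case, for small $\varepsilon$,
\begin{align*}
\|x\|\ge\big(\min\{\delta_0,q^\tau\sqrt\varepsilon/2\}-2\eta C_1\varepsilon\big)\sqrt p\ge q^\tau\sqrt{\varepsilon p}/4.
\end{align*}
It follows that $\|z\|,\|z'\|\le4C_1q^{-\tau}\sqrt\varepsilon\,\|x\|$. After decreasing $\varepsilon$, (\ref{G}) gives $G\ge\lambda\|x\|^2/8\ge\lambda q^{2\tau}\varepsilon p/128$. For $\kappa\ge20$, $q$ is fixed and $\lambda,\Lambda$ are bounded below, so the choices are uniform in $\kappa$. \hfill$\blacksquare$

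\subsection{Proof of Lemma 4}
Let $\Gamma=J\eta\nu\gamma^2\le4\gamma^2$. Since $1-\Theta\le\tau\eta\mu=\eta\nu\gamma^2/k$, every product of consecutive multipliers in (\ref{chi}) lies in $[1-2\Gamma,1]$. Also $\sum_{i<J}\psi_i=J/2$. Therefore $\chi_{kJ}=P+\omega P'$, with $P\in[1-2\Gamma,1]$ and $P'\ge(1-2\Gamma)\theta\Gamma/2\ge0.4\Gamma$.

Hence $\omega=(1-P)/P'\in[0,5]$ and $|\chi_i-1|\le3\Gamma\le12\gamma^2$. Moreover, $|\Theta\psi_i-\psi_{i+1}|\le2/J+1-\Theta\le2\eta\nu$, and (\ref{rho}) gives $|\rho_i|\le25$. In particular, the vector $z=\nu\gamma\rho_ia$ satisfies $\|z\|_\infty\le\nu/8$.

For equal labels with $t\ge1$ the slack is zero. For equal labels with $t=0$, the vector $x=y-y'$ is integral and
\begin{align*}
G\ge\varphi_\ell(x)-|\ip{z'}{x_E}|-\frac{\|\nabla\varphi_\ell(x)\|^2+\|z-z'\|^2}\Lambda.
\end{align*}
We bound the three subtracted terms.
\begin{itemize}
\item Integrality gives $|\ip{z'}{x_E}|\le\frac\nu8\|x_E\|^2\le\varphi_\ell(x)/4$.
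\item Since $\|\nabla^2\varphi_\ell\|\le3\nu$, we have $\|\nabla\varphi_\ell(x)\|^2\le6\nu\varphi_\ell(x)$.
\item The separation of $\mathcal A$ gives $\|a-a'\|\le2\|x_\ell\|$. Since $\varphi_\ell(x)\ge\nu\gamma^2\|x_\ell\|^2/4$, we get $\|z-z'\|^2\le10^4\nu\varphi_\ell(x)$.
\end{itemize}
Thus $G\ge0$ for $\nu\le10^{-5}$, because $\Lambda\ge1/2$.

For different labels we use crude bounds. Every record has value at most $300B^2\nu p$. Its gradient has entries at most $32B\nu$ on $E$ and at most $22B\nu\gamma$ on one data block, and it vanishes elsewhere. Its point has entries at most $10B$ on $E$ and at most $14B/\gamma$ on the data blocks. Each term of (\ref{slack}) is therefore $O(B^2\nu p)$, with an absolute constant. \hfill$\blacksquare$

\subsection{Proof of Lemma 5}
(a) Rounding to $\alpha'\Z$ never reverses a sign, and changes a number by at most $\alpha$. The same holds for an average of such roundings. The claimed bounds on the weights hold at $m=0$, and we argue by induction.

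For a controller coordinate, (\ref{ctrl}), the bound $|y_j|\ge\frac12$ and the restriction on $\varepsilon$ give $\Delta_j/y_j\in[-1,0]$. If $|w_j|<\frac12$, then $|y_j|=\frac12$ and the new magnitude is at most $1+\alpha$. Otherwise $y_j$ has the sign of $w_j$. The weight then moves towards zero and overshoots by at most $1+\alpha$. Also $|\Delta_j|\le|y_j|\le2+\alpha\le B$.

In the store, the induction hypothesis gives $|y_E|\le9B$ and $\gamma|y_{\ell'}|\le13B$ coordinatewise. The updates of the refresh, active and inactive coordinates satisfy
\begin{align}
\Delta_E&=-(1-\Theta)y_E-\theta\eta\big(\nu(2y_E-\gamma y_\ell)+z\big),&|\Delta_E|&\le41B\eta\nu,\nonumber\\
\Delta_\ell&=-(1-\Theta)y_\ell-\theta\eta\nu\gamma(\gamma y_\ell-y_E),&|\Delta_\ell|&\le41B\eta\nu\gamma,\label{upd}\\
\Delta_{\ell'}&=-(1-\Theta)y_{\ell'},&|\Delta_{\ell'}|&\le13B\tau\eta\mu/\gamma.\nonumber
\end{align}
All three bounds are at most one, so each weight moves by at most $1+\alpha\le B$. If a refresh weight exceeds $7B$, then $2y_E-\gamma y_\ell\ge B-2>1/8$, and its update is negative. If a data weight exceeds $11B/\gamma$, then its rounding exceeds $10B/\gamma$, and its update is negative. The same holds with signs reversed. Hence the bounds persist.

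(b) Let $e_m=y_m-w_m$, and let $\zeta_m$ be the averaged uplink error. By (\ref{ideal}),
\begin{align*}
w_{m+1}-x_{m+1}=M_m(w_m-x_m)-(I-M_m)e_m+\zeta_m.
\end{align*}
Each error is centered given everything before it. This proves the claim about the means, and shows that the three terms on the right are uncorrelated. The matrix $M_m$ couples only coordinates with the same index in different blocks, and the grids are fixed. This proves independence.

Fix an index and consider its $k+1$ store coordinates. On them $0\preceq M_m\preceq I$. The scalar inequality $E^2+(E-\gamma S)^2\ge E^2/2+\gamma^2S^2/3$ gives
\begin{align*}
I-M_m\succeq\eta\operatorname{diag}(\nu/4,\ \nu\gamma^2/6,\ \mu,\dots,\mu),
\end{align*}
in the order refresh, active, inactive.

Because zero lies on the uplink grid, rounding $\Delta_j$ has variance at most $\alpha|\Delta_j|$. Comparing (\ref{upd}) with the last display yields $\operatorname{Cov}\zeta_m\preceq V(I-M_m)$. Also $\operatorname{Cov}e_m\preceq I/4$. If $\operatorname{Cov}w_m\preceq(\frac14+V)I$, then
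\begin{align*}
\operatorname{Cov}w_{m+1}&\preceq(\tfrac14+V)M_m^2+\tfrac14(I-M_m)^2+V(I-M_m)\\
&\preceq(\tfrac14+V)(M_m^2+I-M_m)\preceq(\tfrac14+V)I.
\end{align*}
The covariance is zero at $m=0$, which completes the induction. \hfill$\blacksquare$

\begin{thebibliography}{16}
\bibitem{fedaq} L.~Qu, S.~Song, and C.-Y.~Tsui, ``FedAQ: Communication-efficient federated edge learning via joint uplink and downlink adaptive quantization,'' arXiv:2406.18156, 2024.
\bibitem{khaled} A.~Khaled and P.~Richt\'arik, ``Gradient descent with compressed iterates,'' arXiv:1909.04716, 2019.
\bibitem{zheng} S.~Zheng, C.~Shen, and X.~Chen, ``Design and analysis of uplink and downlink communications for federated learning,'' arXiv:2012.04057, 2020.
\bibitem{mcm} C.~Philippenko and A.~Dieuleveut, ``Preserved central model for faster bidirectional compression in distributed settings,'' arXiv:2102.12528, 2021.
\bibitem{docofl} R.~Dorfman, S.~Vargaftik, Y.~Ben-Itzhak, and K.~Y.~Levy, ``DoCoFL: Downlink compression for cross-device federated learning,'' arXiv:2302.00543, 2023.
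\bibitem{li} H.~Li, S.~De, Z.~Xu, C.~Studer, H.~Samet, and T.~Goldstein, ``Training quantized nets: A deeper understanding,'' in \emph{NeurIPS}, 2017.
\bibitem{eamaz} A.~Eamaz, ``What does straight-through SGD converge to? Rounded activations and quantized weights,'' arXiv:2612.41547.
\bibitem{hardt} M.~Hardt, B.~Recht, and Y.~Singer, ``Train faster, generalize better: Stability of stochastic gradient descent,'' in \emph{ICML}, 2016.
\bibitem{feldman} V.~Feldman, I.~Mironov, K.~Talwar, and A.~Thakurta, ``Privacy amplification by iteration,'' in \emph{FOCS}, 2018.
\bibitem{neel} S.~Neel, A.~Roth, and S.~Sharifi-Malvajerdi, ``Descent-to-delete: Gradient-based methods for machine unlearning,'' in \emph{ALT}, 2021.
\bibitem{shin} J.~Shin and S.~Park, ``Uniform stability and generalization error of GD and SGD on fixed-point parameters,'' arXiv:2606.06934, 2026.
\bibitem{mtaylor} M.~G.~Taylor, ``Reliable information storage in memories designed from unreliable components,'' \emph{Bell System Technical Journal}, vol.~47, 1968.
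\bibitem{crw} V.~Chatziafratis, T.~Roughgarden, and J.~R.~Wang, ``On the computational power of online gradient descent,'' in \emph{COLT}, 2019.
\bibitem{thg} A.~B.~Taylor, J.~M.~Hendrickx, and F.~Glineur, ``Smooth strongly convex interpolation and exact worst-case performance of first-order methods,'' \emph{Mathematical Programming}, vol.~161, 2017; arXiv:1502.05666.
\bibitem{gray} R.~M.~Gray and T.~G.~Stockham, ``Dithered quantizers,'' \emph{IEEE Transactions on Information Theory}, vol.~39, 1993.
\bibitem{mccann} R.~J.~McCann, ``A convexity principle for interacting gases,'' \emph{Advances in Mathematics}, vol.~128, 1997.
\end{thebibliography}
\end{document}
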